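# A SHORT PROOF OF CONSISTENCY IN TRIGONOMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares trigonometric estimator of order $N$ is considered for $n$ equidistant observations with uncorrelated, centred errors of common positive variance. Short proofs are given of Popiński's three consistency theorems, under weaker assumptions. For every Riemann integrable regression function, the conditions $N\to\infty$ and $N/n\to0$ make the mean-square prediction error and the integrated mean-square error tend to zero. They are also necessary, unless the function agrees almost everywhere with a trigonometric polynomial. The proof uses only Bessel's inequality, Parseval's identity and Riemann sums. For continuous functions of bounded variation the same conditions give pointwise mean-square consistency, uniformly on compact subsets of $(0,2\pi)$.

*Mathematics Subject Classification*: 62G08, 62G20, 42A15.

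*Key words and phrases*: trigonometric regression, equidistant design, Bessel's inequality, mean-square consistency.

**1. Introduction.** Suppose that we observe $y_j=f(x_j)+\eta_j$ at the points $x_j=2\pi(j-1)/n$, $j=1,\dots,n$, where $E\eta_j=0$ and $E\eta_j\eta_l=\sigma^2\delta_{jl}$ with $\sigma>0$. Throughout, $f:[0,2\pi]\to\mathbb R$ is Riemann integrable, and it need not be periodic. Put

$$\langle u,v\rangle=\frac1{2\pi}\int_0^{2\pi}u(s)v(s)\,ds,\qquad \langle u,v\rangle_n=\frac1n\sum_{j=1}^n u(x_j)v(x_j),$$

and write $\|\cdot\|$, $\|\cdot\|_n$ for the corresponding seminorms. Convergence of Riemann sums gives $\|u\|_n\to\|u\|$ for every Riemann integrable $u$.

We use the orthonormal basis $e_0=1$, $e_{2l-1}(x)=\sqrt2\sin lx$, $e_{2l}(x)=\sqrt2\cos lx$, $l\ge1$, and the notation

$$c_k=\langle f,e_k\rangle,\qquad S_N=\sum_{k=0}^Nc_ke_k,\qquad p_N=\|f-S_N\|^2=\|f\|^2-\sum_{k=0}^Nc_k^2 .$$

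By Parseval's identity, $p_N$ decreases to zero. Since $\sin^2+\cos^2=1$,

$$N\le\sum_{k=0}^Ne_k^2(x)\le N+2. \tag{1}$$

The estimator is defined for all $N\ge0$ by

$$\widehat f_N=\sum_{k=0}^N\widehat c_ke_k,\qquad \widehat c_k=\frac1n\sum_{j=1}^ny_je_k(x_j),$$

and we set $a_k=E\widehat c_k=\langle f,e_k\rangle_n$. The dependence of $x_j$, $\widehat c_k$, $a_k$ and $\widehat f_N$ on $n$ is suppressed.

For $k,l\le n-2$ the product $e_ke_l$ has degree less than $n$, and $\sum_je^{imx_j}=0$ for $0<|m|<n$. Therefore

$$\langle e_k,e_l\rangle_n=\langle e_k,e_l\rangle=\delta_{kl},\qquad 0\le k,l\le n-2. \tag{2}$$

Thus, for $N\le n-2$, the function $\widehat f_N$ is the least-squares fit, and $\widehat c_0,\dots,\widehat c_N$ are uncorrelated with variance $\sigma^2/n$.

The main result of Popiński [5] is the consistency of $\widehat f_{N(n)}$ in three senses, stated in his Theorems 2.1, 3.1 and 4.1. Our theorems carry the same numbers, and each contains its counterpart. All three use the single condition

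$$N(n)\to\infty,\qquad N(n)/n\to0. \tag{3}$$

The rate for Lipschitz functions and the data-driven choice of $N$, also discussed in [5], are not treated here.

The simplification comes from estimating the whole vector of coefficient biases at once, instead of its separate entries.

LEMMA 1.1. *For Riemann integrable $f$,*

$$\Delta_n:=\Big(\sum_{k=0}^{n-2}(a_k-c_k)^2\Big)^{1/2}\to0\qquad\text{as }n\to\infty .$$

*Proof.* Fix $M$ and put $g=f-S_M$. If $n\ge M+2$, then (2) gives $a_k-c_k=\langle g,e_k\rangle_n-\langle g,e_k\rangle$ for all $k\le n-2$. By the triangle inequality and Bessel's inequality for each of the two inner products,

$$\Delta_n\le\|g\|_n+\|g\|\to2\|g\|=2\sqrt{p_M}.$$

Now let $M\to\infty$. ∎

The device of subtracting a polynomial and bounding the remainder in the discrete norm is classical in interpolation theory. It goes back to Erdős and Turán [2]; see Zygmund [8, Ch. X, §7] for trigonometric interpolation, Sloan [7] for discrete orthogonal projections, and [4] for refinements. Our contribution is to use it to shorten and unify the statistical proofs. No result of these works on interpolation is assumed.

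**2. The prediction error.** Let $D_{nN}=E\|f-\widehat f_N\|_n^2$. For $N\le n-2$, the Pythagorean theorem and (2) give

$$D_{nN}=\|f\|_n^2-\sum_{k=0}^Na_k^2+\sigma^2\frac{N+1}n .$$

Here $\|f\|_n^2\to\|f\|^2$, while by the Schwarz and Bessel inequalities and Lemma 1.1,

$$\Big|\sum_{k=0}^N(a_k^2-c_k^2)\Big|\le\Delta_n(\|f\|_n+\|f\|)\to0 .$$

Hence

$$D_{nN}=p_N+\sigma^2\frac{N+1}n+o(1)\qquad\text{uniformly in }0\le N\le n-2. \tag{4}$$

Larger orders are ruled out by the variance alone. For any $N$, the coefficient of $y_j$ in $\widehat f_N(x_j)$ is $n^{-1}\sum_{k\le N}e_k^2(x_j)\ge N/n$. As the observations are uncorrelated,

$$\operatorname{Var}\widehat f_N(x_j)\ge\sigma^2(N/n)^2,\qquad\text{and so}\qquad D_{nN}\ge\sigma^2(N/n)^2. \tag{5}$$

These two relations give the first theorem.

THEOREM 2.1. *Let $f$ be Riemann integrable and let $N(n)$ be any sequence of nonnegative integers. Then (3) implies $D_{nN(n)}\to0$. The converse holds if $f$ is not almost everywhere equal to a trigonometric polynomial.*

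*Proof.* Sufficiency is read off from (4). Conversely, if $D_{nN(n)}\to0$, then $N(n)/n\to0$ by (5). So (4) applies for large $n$ and shows that $p_{N(n)}\to0$. Every $p_N$ is positive by assumption, hence $N(n)\to\infty$. ∎

In [5] this equivalence is proved for continuous periodic $f$ that are not trigonometric polynomials. Sufficiency rests there on Jackson's theorem, and necessity on a separate analysis of the bias along subsequences. Formula (4) replaces both arguments.

**3. The integrated error.** Let $R_{nN}=E\|f-\widehat f_N\|^2=p_N+\sum_{k\le N}E(\widehat c_k-c_k)^2$. For $N\le n-2$ the usual decomposition into bias and variance reads

$$R_{nN}=p_N+\sigma^2\frac{N+1}n+\sum_{k=0}^N(a_k-c_k)^2 . \tag{6}$$

The last sum is at most $\Delta_n^2$, so (4) holds with $R_{nN}$ in place of $D_{nN}$. Moreover, for any $N$, (1) gives

$$R_{nN}\ge\sum_{k=0}^N\operatorname{Var}\widehat c_k=\frac{\sigma^2}{n^2}\sum_{j=1}^n\sum_{k=0}^Ne_k^2(x_j)\ge\sigma^2\frac Nn,$$

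which takes the place of (5). The proof of Theorem 2.1 therefore applies word for word and yields the second theorem.

THEOREM 3.1. *Let $f$ be Riemann integrable and let $N(n)$ be any sequence of nonnegative integers. Then (3) implies $R_{nN(n)}\to0$. The converse holds if $f$ is not almost everywhere equal to a trigonometric polynomial.*

The corresponding theorem of [5] gives sufficiency for absolutely continuous $f$ and even $N(n)\to\infty$ with $N(n)^{3/2}/n\to0$. The exponent $3/2$ comes from summing bounds of order $k^2/n^2$ for $(a_k-c_k)^2$, obtained by integration by parts. Lemma 1.1 removes that calculation and the restrictions it causes. As reported in [5], the continuous periodic case had been treated earlier by Rafajłowicz [6].

**4. The pointwise error.** At a single point we need a quantitative bound for the coefficient biases. It is obtained by comparing $f$ with a step function. The factor $\lambda$ below is a classical attenuation factor (see Gautschi [3]), and related estimates that are uniform in the frequency are given by Epstein [1].

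LEMMA 4.1. *If $f$ has finite total variation $V$ on $[0,2\pi]$, then $|a_k-c_k|\le3\sqrt2\,V/n$ for $0\le k\le n-2$.*

*Proof.* Let $h=2\pi/n$ and $l=\lceil k/2\rceil$, so that $lh\le\pi$. Put

$$\alpha=\frac1n\sum_{j=1}^nf(x_j)e^{ilx_j},\qquad \gamma=\frac1{2\pi}\int_0^{2\pi}f(s)e^{ils}\,ds,\qquad \lambda=\frac1h\int_0^he^{ilt}\,dt .$$

Replacing $f$ by $f(x_j)$ on each cell $[x_j,x_j+h)$ turns $\gamma$ into $\lambda\alpha$. Each cell contributes an error of at most $1/n$ times the variation of $f$ on it, so $|\gamma-\lambda\alpha|\le V/n$. A cyclic shift of the summation index gives

$$|(1-e^{ilh})\alpha|=\frac1n\Big|f(x_1)-f(x_n)+\sum_{j=2}^n\big(f(x_j)-f(x_{j-1})\big)e^{ilx_j}\Big|\le\frac{2V}n . \tag{7}$$

Since $|1-e^{ilt}|=2\sin(lt/2)$ is nondecreasing on $[0,h]$, we have $|1-\lambda|\le|1-e^{ilh}|$. Consequently,

$$|\gamma-\alpha|\le|\gamma-\lambda\alpha|+|(1-\lambda)\alpha|\le3V/n .$$

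Finally, $a_k-c_k$ equals $\alpha-\gamma$ if $k=0$, and $\sqrt2$ times its real or imaginary part otherwise. ∎

As $|e_k|\le\sqrt2$, the lemma gives $|E\widehat f_N(x)-S_N(x)|\le6V(N+1)/n$ for $N\le n-2$. The variance of $\widehat f_N(x)$ equals $(\sigma^2/n)\sum_{k\le N}e_k^2(x)$. So, by (1),

$$E\big(f(x)-\widehat f_N(x)\big)^2\le\Big(|f(x)-S_N(x)|+6V\frac{N+1}n\Big)^2+\sigma^2\frac{N+2}n . \tag{8}$$

The term $|f-S_N|$ involves neither the design nor the data. As in [5], it is handled by the Dirichlet–Jordan theorem [8, Ch. II, (8.1)]: *if a $2\pi$-periodic function of bounded variation is continuous at every point of a closed interval, then its Fourier series converges to it uniformly on that interval.* This covers odd $N$ as well, because $S_N-S_{N-1}=c_Ne_N\to0$ uniformly. Applying it to the periodic extension of $f|_{[0,2\pi)}$, we obtain the third theorem from (8).

THEOREM 4.1. *Let $f$ be continuous and of bounded variation on $[0,2\pi]$, for instance absolutely continuous, and let (3) hold. Then for every $0<\delta<\pi$,*

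$$\sup_{\delta\le x\le2\pi-\delta}E\big(f(x)-\widehat f_{N(n)}(x)\big)^2\to0 .$$

*If also $f(0)=f(2\pi)$, the convergence is uniform on $[0,2\pi]$.*

In [5] this is proved for absolutely continuous $f$ and even $N(n)\to\infty$ with $N(n)^2/n\to0$. The condition $N(n)/n\to0$ cannot be weakened further, because the interval contains a design point for large $n$ and (5) applies there.

The rate in [5, Corollary 3.1] also follows. Multiplying (7) by $n$ and letting $n\to\infty$ with $l\ge1$ fixed gives $|\gamma|\le V/(\pi l)$. Hence $c_k=O(1/k)$ and $p_N=O(1/N)$. By Lemma 4.1, the last sum in (6) is at most $18V^2(N+1)/n^2$. Thus (6) yields the following.

COROLLARY 4.1. *If $f$ is of bounded variation and $N(n)/\sqrt n$ stays between two positive constants, then $R_{nN(n)}=O(n^{-1/2})$.*
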